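# Local algorithms and small maximal independent sets in random regular graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal independent sets are the pure Nash equilibria of the best-shot public goods game, and the small ones are the cheap equilibria. We determine how small a maximal independent set a local algorithm (a factor of iid) can find in a random $d$-regular graph, when $d$ is large and fixed and the number of vertices tends to infinity. The least attainable density is $(\ln d-\ln\ln\ln d+O(1))/d$. It is reached by the random greedy algorithm followed by two-for-one exchanges. For the same graphs we prove the replica symmetric entropy formula on a wide interval of densities. It follows that the true minimum density is $(\ln d-2\ln\ln d+O(1))/d$, and that a uniformly random maximal independent set has density $(\ln d-\ln\ln\ln d+o(1))/d$. Thus no local algorithm improves on a uniformly random equilibrium by more than $O(1/d)$, although cheaper equilibria exist. Between the minimum and the threshold, up to margins $O(1/d)$, almost all maximal independent sets are trapped behind a density barrier.

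## I. INTRODUCTION

A set of vertices is *independent* if it spans no edge, and *dominating* if every vertex outside it has a neighbour inside. A *maximal independent set* (mIS) has both properties. In the best-shot game on a network, the mISs are the pure Nash equilibria, and the size of an mIS is the number of agents who pay for the public good [3,4]. How cheap an equilibrium can be reached by agents who see only their surroundings?

Dall'Asta, Pin and Ramezanpour [1] studied the mISs of random graphs by the cavity method. They predicted the entropy at each density, proved that any two mISs are joined by a sequence of local rearrangements, and built a Monte Carlo algorithm from these moves. All the algorithms they tested stopped short of the predicted minimum density. They asked whether the mISs remain connected when the density is held at a low value. They also observed that the greedy algorithm overshoots the typical density.

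We address these points for regular graphs of large degree $d$. Write

$$L=\ln d,\qquad \ell=\ln\ln d,\qquad x_*=L-\ln\ell=\ln d-\ln\ln\ln d .$$

Local algorithms are modelled by *factors of iid*. These are measurable functions of iid vertex labels on the infinite $d$-regular tree that commute with its automorphisms. Let $\rho_{\rm loc}(d)$ be the infimum of the densities of factor-of-iid maximal independent sets.

**Theorem 1.** *There is an absolute constant $C$ such that, for all sufficiently large $d$,*

$$x_*-C\ \le\ d\,\rho_{\rm loc}(d)\ \le\ x_*+o_d(1).$$

The table places this threshold among the other natural densities of a large random $d$-regular graph, as $d\to\infty$.

| Maximal independent set | $d\times$ density | Source |
|---|---|---|
| random greedy | $\ln d+o_d(1)$ | [5] |
| uniformly random | $\ln d-\ln\ln\ln d+o_d(1)$ | Theorem 3 |
| best local algorithm | $\ln d-\ln\ln\ln d+O(1)$ | Theorem 1 |
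| minimum | $\ln d-2\ln\ln d+O(1)$ | Theorem 3 |

All four agree to leading order, so the gap between algorithms and the optimum appears only in the corrections.

Here is an informal reason for the triple logarithm. A random set of density $x/d$ leaves about $un/d$ of the $n$ vertices undominated, where $u=de^{-x}$. An algorithm must use its freedom of choice to remove these defects. We show that only its last $O(n/d)$ decisions can do so effectively. Independence limits each of these decisions to polylogarithmically many options in $d$, which is entropy $O(\ell)$. Hence $u=O(\ell)$.

Section II reviews earlier work. Section III states our results on the number and organization of mISs. Section IV proves the lower bound in Theorem 1, and Section V gives the algorithm. Section VI lists open questions. The appendices contain the moment calculations.

## II. RELATED WORK AND KNOWN RESULTS

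### A. Computer science and graph theory

Wormald [5] analysed the random greedy mIS of a random regular graph. Duckworth and Wormald [7] gave first moment lower bounds and algorithmic upper bounds for the minimum mIS. Hoppen and Wormald [8] transferred the upper bounds to graphs of large girth. The best large-degree upper bound we know is $(\ln d+O(1))/d$, which holds already for girth five [9]. The correction $-2\ln\ln d$ is familiar from the ordinary domination number of denser binomial random graphs [10].

For *large* independent sets, Gamarnik and Sudan [11] proved that local algorithms are suboptimal for large $d$. Rahman and Virág [12] showed that they stop at $(1+o_d(1))\ln d/d$, and Csóka and Harangi [13] recently proved suboptimality for every $d\ge18$. We know of no corresponding published result for small mISs.

Our lower bound uses the star–edge entropy inequality of Backhausz and Szegedy [14], which is closely related to Bowen's $f$-invariant [15]. Correlated runs of an algorithm come from [11], and the use of many conditionally independent runs comes from [12]. Runs that branch at several times are inspired by the branching overlap gap property of Huang and Sellke [16]. The new ingredients are Lemma 7 and the replacement scheme of Section IV C.

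### B. Economics and game theory

The game is studied in [3,4], and the search for its cheapest equilibria by stochastic dynamics in [2]. Theorem 1 limits what such dynamics can achieve in a bounded number of local updates per agent.

### C. Physics

The entropy formula that we verify is the Bethe entropy of [1]. At the opposite end of the density range, the maximum independent set is described by one-step replica symmetry breaking [13,17]. Our second moment argument follows the classical pattern of combining a weak probability bound with concentration [18]. Our trapping result follows the planting approach to clustering of [19,20].

## III. MAXIMAL INDEPENDENT SETS: NUMBER AND ORGANIZATION

### A. Notation and star laws

The degree $d$ is always sufficiently large, and is fixed while $n\to\infty$ with $dn$ even. "Whp" refers to this limit. The letters $c,C$ denote positive absolute constants that may change from line to line. We compute in the pairing model. Events that hold whp there also hold whp for the uniform simple graph $G_{n,d}$ [6].

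A set of density $\rho$ has *mass* $x=d\rho$, and we write $u=de^{-x}$. The open and closed neighbourhoods of $v$ are $N(v)$ and $N[v]$. Entropy, mutual information and relative entropy are $H$, $\mathrm{MI}$ and $D$. We use

$$\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2\le D(P\|Q)=\sum_z h(P(z),Q(z)),\qquad h(a,b)=a\ln\frac ab-a+b\ge0. \tag{1}$$

A *star law* $\lambda$ is the law of finite-valued spins $(Z_o;Z_1,\dots,Z_d)$ at a vertex and its neighbours. It is exchangeable in the neighbours, and the law of $(Z_o,Z_1)$ is symmetric. Put

$$f(\lambda)=H(Z_o,Z_1,\dots,Z_d)-\tfrac d2H(Z_o,Z_1)=H(Z_o)-\tfrac d2\,\mathrm{MI}(Z_o;Z_1)-T, \tag{2}$$

where $T=\sum_iH(Z_i\mid Z_o)-H(Z_1,\dots,Z_d\mid Z_o)\ge0$. We need two standard facts [14].

* **(F1)** In the pairing model, the expected number of spin assignments with a given attainable symmetrized empirical star law $\lambda$ is $\exp(nf(\lambda)+O(\ln n))$. There are polynomially many such laws.
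* **(F2)** The star law of a finite-valued factor of iid has $f(\lambda)\ge0$.

**Lemma 2.** *Let $\lambda$ be a $\{0,1\}$-valued star law of mass at most $L$ with $f(\lambda)\ge-1/d$. Let $\lambda^\circ$ be the iid law of the same density. For every event $A$,*

$$\big|\sqrt{d\lambda(A)}-\sqrt{d\lambda^\circ(A)}\big|\le\sqrt2\,L .$$

*Proof.* We have $D(\lambda\|\lambda^\circ)=T+d\,\mathrm{MI}(Z_o;Z_1)\le2(H(Z_o)-f(\lambda))\le2L^2/d$. Apply (1). ∎

Take $A$ to be the event that all spins vanish. The lemma shows that a dominating set whose star law has $f\ge-1/d$ has mass greater than $L-3\ell$.

### B. The entropy

For $1/(d+1)<\rho<1/2$ put $\beta=\rho/(1-\rho)$, and define $\pi,\omega\in(0,1)$ by

$$\omega=(1-\pi)^d,\qquad \pi=(1-\omega)\beta .$$

Let $\mu$ be the following star law. With probability $\rho$, the centre is occupied and all neighbours are empty. Otherwise the centre is empty and the neighbours are iid Bernoulli$(\pi)$, conditioned not to be all empty. Then

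$$s(\rho):=f(\mu)=s_0(\rho)+(1-\rho)\big[\ln(1-\omega)+d\,D(\mathrm{Ber}\,\beta\,\|\,\mathrm{Ber}\,\pi)\big],$$

$$s_0(\rho)=-\rho\ln\rho+(d-1)(1-\rho)\ln(1-\rho)-\tfrac d2(1-2\rho)\ln(1-2\rho).$$

Here $s_0$ is the first moment exponent of ordinary independent sets. The function $s$ is the Bethe entropy of [1], with $\pi=r_1/(r_0+r_1)$ in the notation used there. Uniformly for $L-3\ell\le x\le2L$, expansion gives $\omega=(1+o_d(1))e^{-x}$ and

$$d\,s_0=\Phi_0(x)+o_d(1),\qquad d\,s=\Phi_0(x)-u+o_d(1),\qquad \Phi_0(x)=x\ln\frac{ed}x-\frac{x^2}2 . \tag{3}$$

**Theorem 3.** *There is an absolute constant $C_0$ such that the following hold in $G_{n,d}$ for all sufficiently large $d$.*

*(a) Let $\mathcal J\subset[L-2\ell+C_0,\,1.9L]$ be a closed interval of positive length. Then, in probability,*

$$\frac1n\ln\#\{\text{mISs with mass in }\mathcal J\}\longrightarrow\max_{x\in\mathcal J}s(x/d).$$

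*(b) Whp the minimum mass of an mIS is $L-2\ell+O(1)$.*

*(c) Given $\varepsilon>0$ and $d\ge d_0(\varepsilon)$, whp all but an exponentially small fraction of the mISs have mass within $\varepsilon$ of $x_*$.*

The proof is in Appendix A. Part (c) shows that the overshoot of the greedy algorithm is $(\ln\ln\ln d+o_d(1))/d$ in density.

### C. Density barriers

Call an mIS $I$ *trapped* if there is no mIS $I'$ with

$$|I'|\le|I|+n/d\qquad\text{and}\qquad n/d\le|I\setminus I'|\le n/d+d .$$

Each rearrangement of [1] removes at most $d$ occupied vertices. Consider a sequence of rearrangements that starts at a trapped set $I$ and never raises the density by more than $1/d$. Every set in this sequence contains all but $n/d$ vertices of $I$, which is a fraction $1-O(1/\ln d)$ of them.

**Theorem 4.** *Let $d$ be sufficiently large, and let $\mathcal J\subset[L-2\ell+C_0,\,x_*-4]$ be a closed interval of positive length. Whp all but a fraction $e^{-n/(2d)}$ of the mISs of $G_{n,d}$ with mass in $\mathcal J$ are trapped.*

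The proof is in Appendix B. In this range, the connecting paths constructed in [1] must pass through higher densities.

## IV. THE LOWER BOUND FOR LOCAL ALGORITHMS

### A. Statement

**Theorem 5.** *For all sufficiently large $d$, every factor-of-iid mIS on the $d$-regular tree has mass at least $x_*-C$.*

**Corollary 6.** *Let $d$ be sufficiently large. Suppose that each vertex of $G_{n,d}$ applies a common rule, possibly depending on $n$, to its iid-labelled ball of radius $r_n$, where $(d-1)^{2r_n}=o(n)$. If whp the output differs from an mIS in $o(n)$ vertices, then whp its mass is at least $x_*-C$.*

*Proof.* We follow the transfer in [13, Corollary 1.3]. With probability tending to one, two uniform vertices have disjoint tree balls of radius $r_n+1$. Hence the output density is concentrated around the density of the same rule on the tree. On the tree, the rule violates independence or domination at the root with probability tending to zero.

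Erase the selected vertices that have a selected neighbour, and complete the set greedily using fresh iid priorities. This gives a factor-of-iid mIS and changes the density by an amount tending to zero. Apply Theorem 5, increasing $C$ by one. ∎

Any fixed number of sweeps of the rearrangement Monte Carlo of [1], with a schedule chosen in advance, is approximated by such rules.

### B. Conditioning on part of the randomness

Let $\eta,\zeta$ be independent iid fields on the tree, and let $Z$ be a finite-valued factor of $(\eta,\zeta)$. Fix a vertex $o$ and a neighbour $v$. Then

$$T(Z\mid\eta)+\tfrac d2\,\mathrm{MI}(Z_o;Z_v\mid\eta)\le H(Z_o\mid\eta), \tag{4}$$

where $T(Z\mid\eta)$ is the quantity $T$ of (2) with all entropies also conditioned on $\eta$.

To prove (4), keep $\eta$ and take $r$ independent copies of $\zeta$, giving processes $Z^1,\dots,Z^r$. For a finite vertex set $A$,

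$$H(Z^1_A,\dots,Z^r_A)=r\,H(Z_A\mid\eta)+\mathrm{MI}(Z_A^1,\dots,Z_A^r;\eta).$$

The last term is $O(\ln r)$, since the empirical distribution of the copies is a sufficient statistic and takes polynomially many values. Apply (F2) to $(Z^1,\dots,Z^r)$, divide by $r$, and let $r\to\infty$.

The next lemma says that, given $\eta$, the spins on a star are nearly independent whenever little of the output remains undecided. A direct use of (4) would give an error proportional to $L$. Independence of the sets reduces it to $\ell$.

**Lemma 7.** *Let $Y^1,\dots,Y^k$ be factors of $(\eta,\zeta)$, each of them an independent set of the tree. Suppose that $\mathbb P(v\in Y^i\mid\eta)=p_v$ for all $i$, and that $x=d\,\mathbb Ep_o\in[L-3\ell,L]$. Put*

$$m=d\,\mathbb E[p_o(1-p_o)],\qquad B(k,m)=Ck(m+1)(k+m+\ell).$$

*Let $Z_v=(\mathbf 1[v\in Y^i])_{i\le k}$. Let $P$ be the conditional law of $Z_{N[o]}$ given $\eta$, and let $Q$ be the product of its $d+1$ vertex marginals. Suppose that $g(z)\in[0,\theta]$ is $\eta$-measurable and vanishes when $z_o=(1,\dots,1)$. Then*

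$$\Big|\sqrt{d\,\mathbb E\textstyle\sum_zP(z)g(z)}-\sqrt{d\,\mathbb E\textstyle\sum_zQ(z)g(z)}\Big|\le\sqrt{\theta B(k,m)} .$$

*Proof.* Call $v$ *low* if $p_v\le1/2$, and *high* otherwise. Then

$$d\,\mathbb E[p_o;\text{low}]\le2m,\qquad d\,\mathbb E[1-p_o;\text{high}]\le2m,\qquad d\,\mathbb P(o\text{ high})\le2L. \tag{5}$$

Write $P_v$ for the law of $Z_v$ given $\eta$. We use the inequality

$$a\ln(eb/a)\le a\ln K+b/K\qquad(a,b\ge0,\ K>0). \tag{6}$$

*Step 1: the space left by the high vertices.* Put

$$q_o=\prod_{v\in N(o),\ v\text{ high}}(1-p_v),\qquad M=d\,\mathbb Eq_o .$$

Form a set $U$ by including each high vertex $v$ with probability $p_v$, using fresh labels. This is a factor of iid with mass in $[x-2m,x]$, and $\mathbb Eq_o$ is the probability that $U$ misses $N(o)$. Lemma 2 gives $M\le2ue^{2m}+4L^2$. Since $u\le L^3$,

$$\ln(M+1)\le2m+4\ell. \tag{7}$$

*Step 2: the left side of (4).* Fix $\eta$, and let $J(o,v)$ be the mutual information of $Z_o$ and $Z_v$ under the conditional law. Put

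$$K_v=P_o(0)\,D\big(\mathrm{Law}(Z_v\mid Z_o=0,\eta)\,\|\,P_v\big).$$

If $Z_o=z\ne0$, then $o\in Y^i$ for some $i$, which forces $v\notin Y^i$. Expanding $J(o,v)$ according to the value of $Z_o$ therefore gives

$$J(o,v)\ge K_v+\sum_{z\ne0}P_o(z)\ln\frac1{1-p_v}. \tag{8}$$

By the symmetry that exchanges the ends of an edge,

$$\tfrac d2\,\mathrm{MI}(Z_o;Z_v\mid\eta)\ge\mathbb E\Big[\sum_{v\in N(o)}\big(\mathbf 1_{v\text{ high}}+\tfrac12\mathbf 1_{v\text{ low}}\big)J(o,v);\ o\text{ low}\Big].$$

Use (8), dropping its last term when $v$ is low. Next define

$$D_o=P_o(0)\,D\Big(\mathrm{Law}(Z_{N(o)}\mid Z_o=0,\eta)\ \Big\|\ \bigotimes_{v\in N(o)}P_v\Big).$$

By the chain rule, $D_o$ is $\sum_vK_v$ plus the contribution of the event $Z_o=0$ to $T$ at the given $\eta$. So the left side of (4) is at least

$$\mathbb E\Big[\tfrac12D_o+\sum_{z\ne0}P_o(z)\ln\frac1{q_o};\ o\text{ low}\Big].$$

*Step 3: the right side of (4).* At a high vertex, (6) with $K=L$ gives

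$$H(P_o)\le k(1-p_o)\ln\frac e{1-p_o}\le k\big((1-p_o)\ell+1/L\big).$$

At a low vertex, $H(P_o)\le\sum_{z\ne0}P_o(z)\ln(e/P_o(z))$. Combining these bounds with Step 2 and (5),

$$\tfrac d2\,\mathbb E[D_o;\text{low}]\le k(2m\ell+2)+d\,\mathbb E\Big[\sum_{z\ne0}P_o(z)\ln\frac{eq_o}{P_o(z)};\ \text{low}\Big].$$

Apply (6) with $K=2^k(M+1)$, and use $\sum_{z\ne0}P_o(z)\le kp_o$. The last term is at most $2km\ln K+1$. By (7),

$$d\,\mathbb E[D_o;\text{low}]\le Ck(m+1)(k+m+\ell).$$

*Step 4: comparison of $P$ and $Q$.* Consider the sum of $(\sqrt{P(z)}-\sqrt{Q(z)})^2$ over $z_o\ne(1,\dots,1)$. If $o$ is low, the terms with $z_o=0$ contribute at most $D_o$ by (1), and the others at most $2kp_o$. If $o$ is high, the whole sum is at most $2k(1-p_o)$. Hence

$$d\,\mathbb E\sum_{z_o\ne(1,\dots,1)}\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2\le B(k,m).$$

The lemma follows from the triangle inequality in $L^2$, applied to $\sqrt{Pg}$ and $\sqrt{Qg}$. ∎

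### C. Proof of Theorem 5

Let $I$ be a factor-of-iid mIS of density $\rho=x/d$. We may assume $x\le L$, and Lemma 2 gives $x\ge L-3\ell$. We must show that $u=O(\ell)$.

If the vertices of a star ran independent copies of the algorithm, the centre would be undominated with probability about $u/d$. We pass from this fiction to the true process in stages, and use Lemma 7 to bound the change at each stage.

**Revealing the labels in layers.** Reveal each label independently with probability $t$. Let $m(t)$ be $d$ times the expected conditional variance of $\mathbf 1[o\in I]$. In terms of the Hoeffding decomposition $\sum_S\phi_S$ of this indicator,

$$m(t)=d\sum_S(1-t^{|S|})\|\phi_S\|_2^2 .$$

So $m(t)$ decreases continuously from $m_0=x(1-\rho)$ to $0$. Choose $0=t_0<t_1<\dots<t_J<1$ such that

$$m_j:=m(t_j)=2^{-j}m_0,\qquad 16\le m_J<32 .$$

Generate the labels from $J+1$ independent iid *layers*. Each layer offers each vertex a flag and a fresh label, and the vertex takes the label from its first flagged layer. The last layer is always flagged. The flag probabilities are chosen so that one of the first $j$ layers is flagged with probability $t_j$.

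Let $\mathcal F_j$ be generated by the first $j$ layers, and put $p^j_v=\mathbb P(v\in I\mid\mathcal F_j)$. Then $d\,\mathbb E[p^j_o(1-p^j_o)]=m_j$.

**Records.** Let $X_v=\mathbf 1[v\in I]$. For $1\le i\le J$, let $X^i_v$ be the output at $v$ when the first $i$ layers are kept and the others are resampled. The resamplings for different $i$ are independent. The *record* of $v$ is

$$R_v=(X_v;X_v^1,\dots,X_v^J).$$

Let $\mathcal E$ be the following event for the records on $N[o]$:

* $X_v=0$ for all $v\in N[o]$;
* for each $1\le i\le J$, at least $m_i/2$ vertices $v\in N(o)$ have $X^i_v=1$.

For $0\le j\le J$, define a law $\mathbb P_j$ as follows. Sample the first $j$ layers. Then sample the $d+1$ records *independently*, each from its conditional law given $\mathcal F_j$. Put $a_j=d\,\mathbb P_j(\mathcal E)$.

**The first term.** Under $\mathbb P_0$ the records are iid. The first condition in $\mathcal E$ has probability $(1-\rho)^{d+1}\ge e^{-x}/2$.

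Since $\mathbb P(X_v=0,X_v^i=1)=m_i/d$, the $i$-th count is, given the first condition, binomial with mean at least $m_i$. It falls below $m_i/2$ with probability at most $e^{-m_i/8}$. These probabilities sum to less than $1/2$, so

$$a_0\ge u/4. \tag{9}$$

**The last term.** Apply Lemma 7 to the single set $I$, conditioning on $\mathcal F_J$. Take $g$ to be the indicator that all spins on $N[o]$ vanish. Its true expectation is zero because $I$ is dominating. Therefore

$$a_J\le d\,\mathbb E\prod_{v\in N[o]}(1-p_v^J)\le B(1,m_J)\le C\ell. \tag{10}$$

**One replacement.** Fix $0\le j<J$. Keep the first $j+1$ layers. Conditionally on them, make two independent copies $W^0,W^1$ of the whole process

$$(X;X^{j+2},\dots,X^J).$$

The process $Z=(W^0,W^1)$ consists of $k=2(J-j)\le m_j$ independent sets. Each has conditional marginals $p^j$ given $\mathcal F_j$, and $p^{j+1}$ given $\mathcal F_{j+1}$.

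From a value $z$ of $Z_{N[o]}$, assemble records at random, independently at each vertex $v$:

1. Toss a fair coin $\alpha_v\in\{0,1\}$, and read $(X_v;X_v^{j+2},\dots,X_v^J)$ from $W_v^{\alpha_v}$.
2. Let $X_v^{j+1}$ be the first coordinate of $W_v^{1-\alpha_v}$.
3. For $i\le j$, let $X^i_v$ be a fresh Bernoulli$(p_v^i)$ variable.

Let $g(z)$ be the probability that the assembled records satisfy $\mathcal E$. This function is $\mathcal F_j$-measurable, and it vanishes when $z_o=(1,\dots,1)$. It has two further properties.

First, the record assembled from $Z_v$ has the same conditional law as $R_v$, whether we condition on $\mathcal F_j$ or on $\mathcal F_{j+1}$. Indeed, $X^{j+1}$ shares exactly the first $j+1$ layers with $(X;X^{j+2},\dots,X^J)$. Also, under either conditioning, each $X_v^i$ with $i\le j$ is a Bernoulli$(p_v^i)$ variable independent of the rest of the record. Consequently the quantity $d\,\mathbb E\sum Qg$ in Lemma 7 equals $a_j$ when we condition on $\mathcal F_j$, and $a_{j+1}$ when we condition on $\mathcal F_{j+1}$. The quantity $d\,\mathbb E\sum Pg$ equals $d\,\mathbb Eg(Z_{N[o]})$ in both cases.

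Second,

$$g\le2^{-m_{j+1}/2}=2^{-m_j/4}.$$

For $\mathcal E$ to occur, at least $m_{j+1}/2$ neighbours must have $X_v=0$ and $X_v^{j+1}=1$. Hence the first coordinates of $W^0_v$ and $W^1_v$ must differ at that many neighbours. At each neighbour where they differ, the coin must select the zero.

Two applications of Lemma 7 now give

$$\big|\sqrt{a_j}-\sqrt{a_{j+1}}\big|\le2\sqrt{2^{-m_j/4}B(k,m_j)}\le C\,2^{-m_j/8}m_j^{3/2}\sqrt\ell .$$

The $m_j$ form a geometric progression with ratio $1/2$, so the right sides sum to $O(\sqrt\ell)$. With (9) and (10) we obtain $u\le C\ell$, that is, $x\ge x_*-O(1)$. ∎

## V. AN ALGORITHM THAT REACHES THE THRESHOLD

### A. Greedy start and exchanges

Let $I$ be an independent set. A *private neighbour* of $a\in I$ is a vertex outside $I$ whose only neighbour in $I$ is $a$. Call $b\notin I$ an *exchange vertex* if it has exactly two neighbours $a,a'$ in $I$ and neither has a private neighbour.

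If $I$ is an mIS and $b$ lies on no 4-cycle, then $(I\setminus\{a,a'\})\cup\{b\}$ is an mIS with one vertex fewer. This is the rearrangement of [1] triggered by occupying $b$. Exchanges at mutual distance greater than four can be made simultaneously.

The algorithm starts from the random greedy mIS and repeats the following round $d^5$ times:

> Using fresh random priorities, greedily choose a maximal family of exchange vertices that lie on no 4-cycle and are at mutual distance greater than four. Perform these exchanges.

**Theorem 8.** *Let $0<\varepsilon<1$ and $d\ge d_0(\varepsilon)$. Whp the algorithm returns an mIS of $G_{n,d}$ of mass at most $x_*+\varepsilon$.*

Each greedy choice is determined by following paths of decreasing priority in a graph of bounded degree. Such paths have superexponential length tails. The algorithm therefore defines a factor-of-iid mIS on the tree, whose density is the limit of the density on $G_{n,d}$. Theorems 5 and 8 together prove Theorem 1.

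Approximating this factor by a bounded-radius rule and repairing the errors gives a further consequence. For large $d$, every $d$-regular graph of sufficiently large girth has an mIS of density at most $(x_*+o_d(1))/d$.

### B. Proof of Theorem 8

We show that sets with few exchange vertices are too rare for the greedy algorithm to land near one. Call an independent set *poor* if its mass lies in $[x_*+\varepsilon,L+1]$ and it has fewer than $n/d$ exchange vertices. Appendix C proves the following.

**Lemma 9.** *Fix a set with mass in $[x_*+\varepsilon,L+1]$, and condition the pairing on its being independent. For large $n$, the set is poor with probability at most $\exp(-L^{\varepsilon/10}n/d)$.*

**The greedy start is spread out.** By Wormald's analysis [5], whp the number of available vertices after $tn$ greedy steps is $ny(t)+o(n)$, uniformly until $y$ vanishes. Here

$$y'=-1-\frac{d\,y}{1-2t},\qquad y(t)=\frac{(d-1)(1-2t)^{d/2}-(1-2t)}{d-2}.$$

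The final mass is $L+o_d(1)$.

Let $S$ be the set of the first $k_1=\lfloor(L-1)n/d\rfloor$ vertices chosen. For $0\le x\le L-1$ we have $d\,y(x/d)=(1+O(L^2/d))(de^{-x}-1)$. Hence

$$\int_0^{L-1}\ln\big(d\,y(x/d)\big)\,dx=\int_0^{L-1}(L-x)\,dx+O(1).$$

Fix the graph and a set $S_0$, and sum over the $k_1!$ orders of $S_0$. The probability that $S=S_0$ and that the run follows the above trajectory is at most

$$\frac{k_1!}{\prod_{j<k_1}(ny(j/n)-o(n))}\le\exp\Big[-\big(\Phi_0(L-1)-C\big)\frac nd\Big]. \tag{11}$$

**Poor sets are rare.** On the range of Lemma 9, $\Phi_0'(x)=\ln(u/x)=O(\ell)$, and this range lies within distance $\ell$ of $L-1$. By (3), Lemma 9 and Markov's inequality, whp the number of poor sets is at most

$$\exp\Big[\big(\Phi_0(L-1)+C\ell^2-L^{\varepsilon/10}\big)\frac nd\Big]. \tag{12}$$

**Few starts are near a given set.** By (F1) and Lemma 2, whp every set of size $\lceil(L-2\ell)n/d\rceil$ leaves at most $7L^2n/d$ vertices undominated. The same then holds for all larger sets.

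Fix a poor set $I$. We count the independent sets $S_0$ of size $k_1$ with $|S_0\triangle I|\le\ell n/d$. There are at most $e^{C\ell^2n/d}$ choices for $S_0\cap I$, and this intersection has mass at least $L-1-\ell$. The set $S_0\setminus I$ consists of at most $\ell n/d$ vertices undominated by $S_0\cap I$. It too can therefore be chosen in at most $e^{C\ell^2n/d}$ ways.

Multiply these counts by (11) and (12). Since $L^{\varepsilon/10}\gg\ell^2$, whp no poor set lies within Hamming distance $\ell n/d$ of $S$.

**The descent.** Suppose the current mIS still has mass at least $x_*+\varepsilon$. At most $(\ln\ell+1)n/d$ exchanges have been made, and each changed three vertices. The current set is therefore within distance $(3\ln\ell+5)n/d\le\ell n/d$ of $S$, so it is not poor.

Whp only $o(n)$ vertices lie on 4-cycles, and a ball of radius four has at most $2d^4$ vertices. The next round thus makes at least $n/(3d^5)$ exchanges. This cannot continue for $d^5$ rounds. ∎

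## VI. CONCLUSIONS AND OUTLOOK

On random regular graphs of large degree, three densities agree up to $O(1/d)$: the typical density of an mIS, the least density reached by local algorithms, and a density below which we prove trapping. The minimum density is lower by $(2+o_d(1))\ln\ln d/d$.

The results are asymptotic in $d$ and give no information about the small degrees simulated in [1]. The lower bound concerns local algorithms, and does not exclude arbitrary polynomial-time algorithms. We have not shown that trapping disappears above $x_*$. It also remains open whether $d\rho_{\rm loc}(d)-x_*$ converges, and whether local algorithms can beat the typical density by a positive multiple of $1/d$.

## APPENDIX A: PROOF OF THEOREM 3

### 1. First moment

On its support, $\ln\mu$ is an affine function of $Z_o$ and $\sum_iZ_i$. For an mIS, the density $\rho$ determines the means of both quantities, and also the edge law. Hence every mIS star law of density $\rho$ satisfies

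$$f(\lambda)=s(\rho)-D(\lambda\|\mu).$$

By (F1), the number $\mathcal N_k$ of mISs of size $k=\rho n$ has mean $\exp(ns(\rho)+o(n))$.

### 2. Second moment

Let $x\in[L-2\ell+C_0,1.9L]$. We prove that $f(\lambda)\le2s(\rho)$ for every star law $\lambda$ of a pair of mISs of density $\rho$. The spins now lie in $\{11,10,01,00\}$.

Put $\nu=\mu\otimes\mu$. Subscripts ${\rm v}$ and ${\rm e}$ denote vertex and edge marginals. Write $D_{\rm v}=D(\lambda_{\rm v}\|\nu_{\rm v})$ and $D_{\rm e}=D(\lambda_{\rm e}\|\nu_{\rm e})$. The affine property above gives

$$2s-f(\lambda)=D(\lambda\|\nu)-\tfrac d2D_{\rm e}.$$

The edge law is determined by two numbers,

$$\kappa=\lambda_{\rm v}(11)-\rho^2,\qquad \gamma=\lambda_{\rm e}(10,01).$$

Put $\delta=|\kappa|+|\gamma-\rho^2|$ and $\Delta=D_{\rm v}+\frac d2(D_{\rm e}-2D_{\rm v})$.

**A lower bound for $\Delta$.** We have $\lambda_{\rm v}=r\nu_{\rm v}$, where

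$$r(z,z')=1+\kappa\chi(z)\chi(z'),\qquad \chi(1)=1/\rho,\quad \chi(0)=-1/(1-\rho).$$

Under $\mu_{\rm e}$, the product of the two values of $\chi$ has mean $-(1-\rho)^{-2}$. Thus $(r\otimes r)\nu_{\rm e}$ has total weight $1+\kappa^2/(1-\rho)^4$. If $\tilde\nu$ is its normalization, then

$$\Delta=D_{\rm v}-\tfrac d2\ln\Big(1+\frac{\kappa^2}{(1-\rho)^4}\Big)+\tfrac d2D(\lambda_{\rm e}\|\tilde\nu).$$

The ratio $h(a,b)/(a-b)^2$ decreases in $a$, and $\rho^2+\kappa\le\rho$. Since $x\le1.9L$,

$$D_{\rm v}\ge h(\rho^2+\kappa,\rho^2)\ge\kappa^2\,\frac{\ln(1/\rho)-1}\rho\ge0.52\,d\kappa^2 .$$

The logarithmic term is at most $0.51\,d\kappa^2$. Moreover $\tilde\gamma:=\tilde\nu(10,01)=\rho^2+O(\rho|\kappa|)$, and $D(\lambda_{\rm e}\|\tilde\nu)\ge h(\gamma,\tilde\gamma)\ge(\gamma-\tilde\gamma)^2/2$. We conclude that

$$\Delta\ge c\,d\delta^2. \tag{A1}$$

**Large $\delta$.** Dropping $T$ in (2) gives

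$$2s-f(\lambda)\ge\Delta-2(s_0-s)\ge\Delta-4u/d .$$

Let $c_0$ be a small absolute constant, chosen below. If $\delta\ge c_0\rho$, then $\Delta\ge cc_0^2x^2/d$. Since $u\le e^{-C_0}L^2$, this case is settled by taking $C_0$ large.

**Small $\delta$.** Suppose $\delta<c_0\rho$. For a central spin $\sigma$, let $r_\sigma$ be the ratio of the conditional laws of $Z_1$ under $\lambda$ and $\nu$. Put

$$\Lambda_\sigma=\ln\mathbb E_\nu\Big[\prod_{i=1}^dr_\sigma(Z_i)\ \Big|\ Z_o=\sigma\Big].$$

Apply the variational formula for relative entropy, conditionally on $\sigma$, with test function $\sum_i\ln r_\sigma(Z_i)$. This gives

$$2s-f(\lambda)\ge\Delta-\sum_\sigma\lambda_{\rm v}(\sigma)\Lambda_\sigma. \tag{A2}$$

Clearly $\Lambda_{11}=0$. For the other terms, note that under $\mu$ the neighbours of an empty vertex have law

$$\frac{\mathrm{Ber}(\pi)^{\otimes d}-\omega\,\delta_{\mathbf 0}}{1-\omega},\qquad\text{and}\qquad \mathrm{Ber}(\pi)=(1-\omega)\mathrm{Ber}(\beta)+\omega\,\delta_0,$$

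where $\delta_{\mathbf 0},\delta_0$ are point masses. Let $w\ge0$ have mean one under $\mathrm{Ber}(\beta)$. Write $w_0=w(0)$ and $A=1-\omega+\omega w_0$. Convexity of the $d$-th power gives

$$0\le\mathbb E\prod_iw(Z_i)=\frac{A^d-\omega w_0^d}{1-\omega}\le1. \tag{A3}$$

Hence $\Lambda_{10},\Lambda_{01}\le0$.

Given $\sigma=00$, a neighbour has spins $11,10,01$ with probabilities

$$\frac{\rho^2+\kappa}{\lambda_{\rm v}(00)},\qquad\frac{\rho-\rho^2-\kappa-\gamma}{\lambda_{\rm v}(00)},\qquad\frac{\rho-\rho^2-\kappa-\gamma}{\lambda_{\rm v}(00)} .$$

This law is symmetric and within $O(\delta)$ of $\mathrm{Ber}(\beta)^{\otimes2}$. Let $w$ be the density of either marginal with respect to $\mathrm{Ber}(\beta)$, and write $r_{00}(00)=w_0^2+t$. Then $w_0=1+O(\delta)$ and $t=O(\delta)$. Inclusion–exclusion in both copies gives

$$(1-\omega)^2e^{\Lambda_{00}}=F(t):=(A^2+\omega^2t)^d-2\omega(Aw_0+\omega t)^d+\omega^2(w_0^2+t)^d .$$

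By (A3), $F(0)=(A^d-\omega w_0^d)^2\le(1-\omega)^2$. Also

$$F'(0)=d\omega^2(A^{d-1}-w_0^{d-1})^2,\qquad |F''|\le4d^2\omega^2e^{Cd\delta}\quad\text{between }0\text{ and }t .$$

Taylor's formula yields $\Lambda_{00}\le Cd^2\omega^2e^{Cd\delta}\delta^2$. Choose $c_0$ so that $e^{Cd\delta}\le e^{x/2}$. Then $\Lambda_{00}\le Cd^{0.6}\delta^2$, and (A1) and (A2) give $f(\lambda)\le2s$.

### 3. Conclusion

By (F1), $\mathbb E\mathcal N_k^2\le e^{o(n)}(\mathbb E\mathcal N_k)^2$. The Paley–Zygmund inequality shows that the pairings with $\mathcal N_k\ge\mathbb E\mathcal N_k/2$ have probability at least $e^{-o(n)}$.

The switching distance to this set of pairings is 1-Lipschitz. It therefore deviates from its mean by $t$ with probability at most $2e^{-t^2/(dn)}$ [6, Theorem 2.19]. So whp $G_{n,d}$ differs in $o(n)$ edges from a pairing $G'$ in the set.

Given an mIS of $G'$, delete the endpoints of the changed edges and complete greedily in $G_{n,d}$. This changes $o(n)$ vertices, so the map is at most $e^{o(n)}$-to-one. Taking the mass of $k$ in the interior of $\mathcal J$ proves the lower bound in (a). The upper bound is Markov's inequality.

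Whp no mIS has mass below $L-3\ell$, by (F1) and Lemma 2. Whp none has mass above $2L$, because $s_0(2L/d)<0$. Between these values we use (3).

For $x=(1+o_d(1))L$ we have $\Phi_0(x)=(\frac12+o_d(1))L^2$. So $s<0$ for $L-3\ell\le x\le L-2\ell$, while $s>0$ on $[L-2\ell+C_0,L]$. This proves (b).

Finally, $\Phi_0(x)-u$ has second derivative at most $-1$. Its derivative vanishes when $u+\ln u=\ln x$, which means $u=(1+o_d(1))\ell$, or $x=x_*+o_d(1)$. Together with (a) and Markov's inequality, this proves (c). ∎

## APPENDIX B: PROOF OF THEOREM 4

We count the pairs $(I,I')$ that show $I$ is not trapped. As $n\to\infty$, the spins $11,10,01$ of such a pair have masses $x-1$, $1$ and some $b\in[0,2]$. We show that its star law satisfies

$$d\,f(\lambda)\le d\,s(x/d)-1. \tag{B1}$$

On the range considered, $e^4\ell\le u\le L^2$.

The vertex entropy satisfies

$$dH(Z_o)\le(x-1)\ln\frac{ed}{x-1}+\ln(ed)+b\ln\frac{ed}b .$$

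No edge joins the spin $11$ to any of $11,10,01$. With $\gamma=\lambda_{\rm e}(10,01)$, formula (1) gives

$$\tfrac{d^2}2\mathrm{MI}(Z_o;Z_1)\ge\tfrac12(x-1)^2+(x-1)(1+b)+\tfrac{d^2}2h(\gamma,b/d^2).$$

The difference of the terms not involving $h$ is at most $\Phi_0(x)+\ln x+b\ln(e^2u/b)+O(1)$. Therefore

$$d\,f(\lambda)\le\Phi_0(x)+6\ell-\tfrac{d^2}2h(\gamma,b/d^2)-dT .$$

If $\gamma\ge d^{-3/2}$, the term containing $h$ is at least $\sqrt d$, and (B1) follows from (3).

Otherwise, a neighbour of a $00$-vertex has spins $11,10,01$ with probabilities

$$\frac{x-1+o_d(1)}d,\qquad\frac{1+o_d(1)}d,\qquad\frac{b+o_d(1)}d .$$

If the neighbours were independent, the centre would be undominated by at least one of $I,I'$ with probability

$$(1+o_d(1))\,e^{-x}\big[1+(e-1)e^{-b}\big]\ge1.22\,e^{-x}.$$

Under $\lambda$ this event is impossible. The conditional relative entropy from the product law is thus at least $1.22\,e^{-x}$, and $dT\ge1.2u$. Since $0.2u\ge10\ell$, (B1) again follows from (3).

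The expected number of untrapped mISs with mass in $\mathcal J$ is therefore at most $\exp(n\max_{x\in\mathcal J}s(x/d)-n/d+o(n))$. Markov's inequality and Theorem 3(a) finish the proof. ∎

## APPENDIX C: PROOF OF LEMMA 9

Let $I$ be the fixed set, with $k=xn/d$ vertices. Then $e^{-1}\le u\le(1-\varepsilon/2)\ell$. Given independence, the $dk$ half-edges of $I$ are matched by a uniform injection into the $d(n-k)$ other half-edges. We count neighbours with multiplicity, which makes no difference in a simple graph.

We reveal the injection in three stages. In the first two, we compare a uniform subset of given size with a binomial random subset of the same expected size. Conditioning the latter on its size multiplies probabilities by at most a polynomial in $n$.

*Stage 1.* Reveal the image of the injection. Let $n_j$ be the number of outside vertices with exactly $j$ half-edges in the image. In the binomial model, $n_1$ and $n_2$ are binomial with means $(1+o_d(1))uk$ and $(1+o_d(1))ux^2n/(2d)$. By Chernoff's bound, except with probability $\exp(-c\varepsilon^2Ln/d)$,

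$$n_1\le(1-\varepsilon/4)\ell k,\qquad n_2\ge L^2n/(20d).$$

*Stage 2.* Reveal the partners of the half-edges counted by $n_1$. They form a uniform $n_1$-subset of the half-edges of $I$. Call a vertex of $I$ *spare* if it has no half-edge in this subset, so that it has no private neighbour.

In the binomial model, each vertex is spare independently with probability at least $(1-o_d(1))L^{-1+\varepsilon/4}$. Put $\varphi=\frac12L^{-1+\varepsilon/4}$. Except with probability $\exp(-cL^{\varepsilon/4}n/d)$, there are at least $\varphi k$ spare vertices.

*Stage 3.* Take $\lfloor L^2n/(20d)\rfloor$ of the vertices counted by $n_2$, and reveal their partners in $I$ one vertex at a time. This uses a negligible fraction of the at least $\varphi dk$ spare half-edges. At each step, both partners are spare with conditional probability at least $\varphi^2/2$.

The number of exchange vertices thus dominates a binomial variable with mean at least $cL^{\varepsilon/2}n/d$. It is below $n/d$ with probability at most $\exp(-cL^{\varepsilon/2}n/d)$.

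For $d\ge d_0(\varepsilon)$ and large $n$, the three failure probabilities sum to at most $\exp(-L^{\varepsilon/10}n/d)$. ∎
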